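# Convergence of Multi-Block ADMM in High-dimensional Random Quadratic Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

The cyclic alternating direction method of multipliers (ADMM) can diverge once there are three blocks of variables. We show that this failure is exceptional for well-conditioned convex quadratic programs in high dimension. If the constraint blocks are rotated independently at random, the unmodified method converges linearly with probability tending to one. This holds for any fixed number of blocks, without strong convexity or a small penalty, and for every dual step $\gamma<2\tanh 1\approx1.523$. The constant is optimal. In particular, the golden-ratio step of the two-block theory amplifies errors exponentially on Gaussian systems with ten blocks. The proof adapts a two-moment calculation from continual linear regression to locate the spectrum of a product of freely independent resolvents.

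## 1 Introduction

Many large optimization problems consist of groups of variables tied together by a linear constraint. ADMM updates the groups in turn and then takes a step of relative size $\gamma$ on the multiplier. With two groups and convex objectives, it converges for every $\gamma$ below the golden ratio (Glowinski, 1984). The same loop is often run successfully with more groups (see Sun, Toh and Yang, 2015). Yet Chen et al. (2016) found a $3\times3$ linear system on which it diverges.

Their example leaves a basic question: **does the unmodified method converge on typical instances?** General guarantees add a correction step, shrink $\gamma$ by a problem-dependent amount, or combine strong convexity with a restricted penalty (Table 1). They do not explain why the plain method works. Sun and Ye (2021) raise the corresponding question about the practical speed of cyclic coordinate descent.

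The closest result is that of Sun, Luo and Ye (2020). They reshuffle the blocks at every iteration and prove that the *expected* iterate converges on nonsingular linear systems. We keep the order fixed, put the randomness in the instance, and control the iterates themselves.

Our starting point is the analysis of L2-regularized continual regression by Karpel et al. (2026). There, the error passes through a product of independent isotropic ridge resolvents $P$, and each factor matters only through the scalars $\mathbb E P$ and $\mathbb E P^2$. The characteristic equation of ADMM contains the same product, with a *complex* regularization strength. Their averaging does not apply directly, because ADMM revisits its blocks. It does apply after the spectral law of each block is suitably reweighted. Each block is then described by two scalars again, and we can take the worst case over all possible spectra.

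**Summary of our contributions.**

1. We prove dimension-free linear convergence of unmodified multi-block ADMM on randomly rotated, well-conditioned quadratic programs, for all $\gamma<2\tanh1$ (Theorem 3). We know of no earlier average-case guarantee for this method, even for three blocks and $\gamma=1$.
2. We find an explicit region that contains the spectrum of every product of free positive contractions, and extend it to complex resolvents (Theorem 4).
3. We show that $2\tanh 1$ cannot be increased (Theorem 7).

## 2 Setting: Cyclic ADMM for Quadratic Programs

Consider $T$ blocks $x_i\in\mathbb R^{n_i}$ coupled by $d$ constraints:
$$
\min_x\ \sum_{i=1}^T f_i(x_i)\quad\text{subject to}\quad \sum_{i=1}^TA_ix_i=h,\qquad f_i(x_i)=\tfrac12x_i^\top Q_ix_i+g_i^\top x_i,\quad Q_i\succeq0 .
$$
Write $A=[A_1,\dots,A_T]$ and $Q=\operatorname{diag}(Q_i)$. For a penalty $\beta>0$, let
$$\mathcal L(x,y)=\sum_if_i(x_i)+y^\top(Ax-h)+\tfrac\beta2\|Ax-h\|^2 .$$

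> **Scheme 1: Cyclic multi-block ADMM**
>
> **Input:** a starting point $w^0=(x^0,y^0)$, penalty $\beta$, dual step $\gamma$
>
> **For each** $k=0,1,\dots$:
>
> - for $i=1,\dots,T$, set $x_i^{k+1}\gets\arg\min_{x_i}\mathcal L(x_{<i}^{k+1},x_i,x_{>i}^k,y^k)$;
> - set $y^{k+1}\gets y^k+\gamma\beta(Ax^{k+1}-h)$.

**Normalization.** We assume $D_i=Q_i+\beta A_i^\top A_i\succ0$, which says that each update is uniquely defined. We work in the coordinates $D_i^{1/2}x_i$ and $y/\sqrt\beta$. In these coordinates,
$$\beta=1,\qquad Q_i+A_i^\top A_i=I,\qquad 0\preceq J_i:=A_iA_i^\top\preceq I .$$
Appendix A lists the notation.

### 2.1 Statistical Setup: Independently Rotated Blocks

**Assumption 1 (Data model).** $A_i=O_i\bar A_i$, where $O_1,\dots,O_T$ are independent Haar-distributed $d\times d$ orthogonal matrices. The pairs $(Q_i,\bar A_i)$ are deterministic and otherwise arbitrary.

**Scope of the model.** An adversary may choose the sizes, ranks, singular values and objectives of all blocks. Only their relative orientation is random. We fix $T$ and let $d\to\infty$.

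**Quantities of interest.** A dimension-free rate requires a bound on conditioning.

**Definition 1 (Gap).** The *gap* is the smallest nonzero singular value of the normalized KKT matrix $K_0=\begin{pmatrix}Q&A^\top\\A&0\end{pmatrix}$.

This matrix may be singular, so neither primal nor dual solutions need be unique.

**Definition 2 (Linear convergence).** Scheme 1 *converges with constants $(C,\varrho)$* if the following holds for all $g,h$ whose set $\mathcal W$ of KKT points is nonempty. For every $w^0$ there is $w^\infty\in\mathcal W$ with
$$\|w^k-w^\infty\|\le C\varrho^k\operatorname{dist}(w^0,\mathcal W)\qquad\text{for all }k\ge0 .$$

## 3 Convergence Analysis and the Optimal Range of Dual Steps

**Theorem 3 (Convergence under General Blocks).** Fix $T$, $c_0>0$ and $0<\gamma<2\tanh1$. There are $C<\infty$, $\varrho<1$ and $\eta_d\to0$, depending only on $(T,c_0,\gamma)$, with the following property. Under Assumption 1, outside an event of probability at most $\eta_d$, Scheme 1 converges with constants $(C,\varrho)$ whenever the gap is at least $c_0$.

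**Where the constant comes from.** The error evolves by a fixed matrix $M$. To test whether $1/u$ is an eigenvalue of $M$, where $0<|u|\le1$ and $u\ne1$, put
$$
\varepsilon=1-u,\qquad P_i=(I-J_i)(I-uJ_i)^{-1},\qquad S=P_T\cdots P_1,\qquad p(u)=\frac{u(1+\gamma-u)}{1+(\gamma-1)u}. \tag{1}
$$
It is not an eigenvalue if $I-p(u)S$ is invertible. For a ridge objective $Q_i=\lambda I$, the factor $P_i$ equals $\lambda'(A_iA_i^\top+\lambda'I)^{-1}$ in the original coordinates, with $\lambda'=\lambda/(\beta\varepsilon)$.

To describe the spectrum of $S$, let $\operatorname{cyc}$ be the cycloid, defined by $\operatorname{cyc}(\vartheta-\sin\vartheta)=1-\cos\vartheta$. It is even, $2\pi$-periodic, and concave on $[0,2\pi]$. Define
$$\mathcal T=\{0\}\cup\{e^{-X-\mathrm iY}:X\ge\operatorname{cyc}(Y)\}.$$
This is a compact, star-shaped teardrop in the closed unit disc. It meets the real axis in $[-e^{-2},1]$.

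**Theorem 4 (Spectrum of a Free Product).** Let $\operatorname{Re}\varepsilon>0$, and put
$$\mathcal C=\{c+c'\varepsilon:c,c'\ge0\},\qquad \Lambda=\{\omega\in\mathbb C:\bar\omega(1-\omega)\in\mathcal C\}.$$
Let $P_1,\dots,P_T$ be normal operators with spectra in $\Lambda$, freely independent with respect to a faithful tracial state. Then
$$\operatorname{spec}(P_T\cdots P_1)\subseteq\mathcal F:=\mathcal T\cdot e^{-\mathcal C}.$$
For $q\notin\mathcal F$, the norm of $(q-P_T\cdots P_1)^{-1}$ is bounded in terms of $(q,\varepsilon,T)$ alone.

Taking $\varepsilon=1$ shows that every product of free positive contractions has spectrum in $\mathcal T$. As $\gamma$ grows, $1/p(u)$ first reaches $\mathcal F$ at $u=-1$. This happens when $\frac{2-\gamma}{2+\gamma}=e^{-2}$, that is, when $\gamma=2\tanh1$.

**Proof sketch.** We write each $P_i$ as a fractional linear function of a centered operator $m_i$. Invertibility then follows from a condition on the variances of the $m_i$. As far as this condition is concerned, each block acts like a projection times a scalar in $\Lambda$. A tangent-line estimate for the cycloid shows that the condition can first fail only inside $\mathcal F$. Strong asymptotic freeness transfers the result to matrices. Appendices B–D give the full proofs.

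**Sanity check.** The known counterexample should lie outside our region.

**Example 5 (The System of Chen et al., 2016).** Take $Q=0$, $\gamma=1$, and the columns $(1,1,1)$, $(1,1,2)$, $(1,2,2)$. The $P_i$ are projections, and $S$ has eigenvalues $q=(301\pm\mathrm i\sqrt{119})/324$. Solving $p(u)q=1$ recovers the known unstable eigenvalues $1/u\approx0.984\pm0.298\,\mathrm i$. Here $X\approx0.07$ and $\operatorname{cyc}(Y)\approx0.18$, so $q\notin\mathcal T$.

### 3.1 Special Case: Gaussian Constraints

For Gaussian data, the gap condition reduces to counting dimensions. The proofs for this subsection are in Appendix E.

**Corollary 6 (Convergence under Gaussian Constraints).** Before normalization, let $A$ have independent $\mathcal N(0,1/d)$ entries, with $n_i/d\to\alpha_i>0$. Let $Q_i=\lambda_iI$ for fixed $\lambda_i\ge0$, with $\alpha_i<1$ whenever $\lambda_i=0$. Suppose that neither $\sum_i\alpha_i$ nor $\sum_{i:\lambda_i=0}\alpha_i$ equals $1$. Then for every $\beta>0$ and $0<\gamma<2\tanh1$, with probability tending to one, Scheme 1 converges with constants $C$ and $\varrho<1$ independent of $d$.

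#### 3.1.1 Optimality of the Threshold $2\tanh 1$

For $T\ge3$, define
$$\gamma_T=2\,\frac{1-(1-2/T)^T}{1+(1-2/T)^T}\ \xrightarrow[T\to\infty]{}\ 2\tanh1 .$$

**Theorem 7 (Larger Steps Amplify Errors).** Let $T\ge3$ and $\gamma_T<\gamma<2$. There are $\delta\in(0,1/T)$ and $\varrho>1$ such that the following holds for zero objectives, $h=0$, and Gaussian blocks of width $\lfloor\delta d\rfloor$. One can choose starting points so that, for every fixed $k$,
$$\frac{\operatorname{dist}(w^k,\mathcal W)}{\operatorname{dist}(w^0,\mathcal W)}\ \xrightarrow[d\to\infty]{}\ \varrho^k\qquad\text{in probability}.$$

**Interpretation.** These instances satisfy the data hypotheses of Corollary 6. Hence neither that corollary nor Theorem 3 holds with a larger constant. Since $\gamma_{10}\approx1.612$, the step $1.618$ already fails with ten blocks. The limit in $d$ is taken first. We do not claim divergence as $k\to\infty$ at fixed $d$.

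> **Take-Home Message: Choosing the dual step.** On large, well-conditioned quadratic programs with independently oriented blocks, $\gamma=1$ and $\gamma=1.5$ are both safe for any fixed number of blocks. The two-block choice $\gamma=1.618$ is not.

## 4 Related Work and Discussion

**Table 1: Convergence guarantees for multi-block ADMM.**

| Paper | Plain cyclic updates? | Main requirement | Dual step |
|---|---|---|---|
| Han and Yuan (2012); Lin et al. (2015) | Yes | Strong convexity, restricted penalty | $1$ |
| Hong and Luo (2017) | Yes | Error bound | Small, problem-dependent |
| He et al. (2012) | No, adds a correction | Convexity | $1$ before correction |
| Sun, Luo and Ye (2020); Chen et al. (2019) | No, reshuffles | Quadratic; expected iterate only | $1$ |
| **This paper** | Yes | Quadratic, well-conditioned, rotated blocks | Any $\gamma<2\tanh1$ |

The first three rows also cover nonquadratic objectives, which we do not treat.

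**Products of isotropic factors.** The reduction of each resolvent to two scalar moments is the idea we take from Karpel et al. (2026). They use every task once and study generalization. Their two moments are the case $z=0$ of Lemma C.1. De Sa et al. (2026) compare example orders for the Kaczmarz method on isotropic Gaussian data. Kaczmarz sweeps are contractions, so the issue there is speed rather than stability.

**Free probability.** Our reweighting uses the subordination functions of free multiplicative convolution (Haagerup, 1997; Biane, 1998). Testing invertibility through variances of centered resolvents follows Haagerup and Larsen (2000) and Lehner (2001). The operator splitting in Lemma C.2 is standard (see Ricard and Xu, 2006). Driver, Hall and Kemp (2022) and Hall and Ho (2025) determine spectral regions for free multiplicative Brownian motions. The new feature of Theorem 4 is one region that is valid for all laws of the factors.

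**Future directions.** We leave open whether $\gamma_T$ is the exact threshold for each $T$. Our result also does not cover a number of blocks that grows with $d$, or square Gaussian systems, whose gap vanishes. Nonquadratic objectives need a further idea, since their Hessians at the solution depend on the rotations.

## References

- Z. Bai and Y. Yin (1993). Limit of the smallest eigenvalue of a large dimensional sample covariance matrix. *Ann. Probab.* 21.
- P. Biane (1998). Processes with free increments. *Math. Z.* 227.
- C. Chen, B. He, Y. Ye and X. Yuan (2016). The direct extension of ADMM for multi-block convex minimization problems is not necessarily convergent. *Math. Program.* 155.
- C. Chen, M. Li, X. Liu and Y. Ye (2019). Extended ADMM and BCD for nonseparable convex minimization models with quadratic coupling terms. *Math. Program.* 173.
- B. Collins and P. Śniady (2006). Integration with respect to the Haar measure on unitary, orthogonal and symplectic group. *Comm. Math. Phys.* 264.
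- C. De Sa, T. D. Ahle, Y. Bulatov and C. Ré (2026). Stochastic optimization under power-law spectra: tight bounds and shuffling analysis. arXiv:2609.36271.
- B. Driver, B. Hall and T. Kemp (2022). The Brown measure of the free multiplicative Brownian motion. *Probab. Theory Related Fields* 184.
- Z. Fan, Y. Sun and Z. Wang (2021). Principal components in linear mixed models with general bulk. *Ann. Statist.* 49; arXiv:1903.09592.
- R. Glowinski (1984). *Numerical Methods for Nonlinear Variational Problems.* Springer.
- U. Haagerup (1997). On Voiculescu's R- and S-transforms for free non-commuting random variables. *Fields Inst. Commun.* 12.
- U. Haagerup and F. Larsen (2000). Brown's spectral distribution measure for R-diagonal elements in finite von Neumann algebras. *J. Funct. Anal.* 176.
- B. Hall and C.-W. Ho (2025). Spectral results for free random variables. arXiv:2510.03382.
- D. Han and X. Yuan (2012). A note on the alternating direction method of multipliers. *J. Optim. Theory Appl.* 155.
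- B. He, M. Tao and X. Yuan (2012). Alternating direction method with Gaussian back substitution for separable convex programming. *SIAM J. Optim.* 22.
- M. Hong and Z.-Q. Luo (2017). On the linear convergence of the alternating direction method of multipliers. *Math. Program.* 162.
- G. Karpel, E. Moroshko, R. Levinstein, R. Meir, D. Soudry and I. Evron (2026). Optimal L2 regularization in high-dimensional continual linear regression. arXiv:2601.13844.
- F. Lehner (2001). On the computation of spectra in free probability. *J. Funct. Anal.* 183.
- T. Lin, S. Ma and S. Zhang (2015). On the global linear convergence of the ADMM with multiblock variables. *SIAM J. Optim.* 25.
- É. Ricard and Q. Xu (2006). Khintchine type inequalities for reduced free products and applications. *J. Reine Angew. Math.* 599.
- D. Sun, K.-C. Toh and L. Yang (2015). A convergent 3-block semiproximal alternating direction method of multipliers for conic programming with 4-type constraints. *SIAM J. Optim.* 25.
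- R. Sun, Z.-Q. Luo and Y. Ye (2020). On the efficiency of random permutation for ADMM and coordinate descent. *Math. Oper. Res.* 45.
- R. Sun and Y. Ye (2021). Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version. *Math. Program.* 185.

## Appendix A. Table of Notations

| Notation | Description |
|---|---|
| $d,\ T,\ \gamma$ | Number of constraints, number of blocks, dual step |
| $M$ | Error matrix of one iteration |
| $u,\ \varepsilon,\ P_i,\ S,\ p$ | Spectral parameter and the quantities in (1) |
| $\mathcal T,\ \mathcal C,\ \Lambda,\ \mathcal F$ | The regions in Theorem 4 |
| $\tau$ | Tracial state of the free model |
| $b_i,\ v_i$ | Reweighted mean and variance of block $i$ |
| $\delta_i=v_i/(1+v_i)$ | Effective fraction of dimensions removed by block $i$ |
| $\Phi,\ \Theta$ | The functions in (6) |

## Appendix B. Proving the Main Result (Theorem 3)

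**Recall Theorem 3.** For $0<\gamma<2\tanh 1$, outside an event of vanishing probability, a gap of at least $c_0$ implies linear convergence with constants depending only on $(T,c_0,\gamma)$.

We use three published facts.

- **(F1)** The extreme nonzero singular values of a $d\times n$ matrix with independent $\mathcal N(0,1/d)$ entries converge to $|1\pm\sqrt\alpha|$ when $n/d\to\alpha\in(0,\infty)$ (Bai and Yin, 1993).
- **(F2)** Bounded symmetric matrices with limiting spectral laws, conjugated by independent Haar orthogonal matrices, converge in joint distribution, in probability, to free elements with those laws. This is the orthogonal case of Voiculescu's theorem (see Collins and Śniady, 2006).
- **(F3)** Let $W$ be a normalized GOE matrix and $Y$ a tuple of deterministic matrices of bounded norm. Let $W_{\rm free}$ be a semicircular element free from $Y$, where $Y$ carries the normalized matrix trace. Fix a self-adjoint $*$-polynomial $F$ and $\eta>0$. Almost surely, in all large dimensions, $\operatorname{spec}F(W,Y)$ lies within $\eta$ of $\operatorname{spec}F(W_{\rm free},Y)$ (Fan, Sun and Wang, 2021, Section 4.2 of the arXiv version).

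**Lemma B.1.** For each $\eta>0$ there is $c=c(T,\gamma,\eta)>0$ such that, with probability tending to one uniformly over the deterministic blocks,
$$\sigma_{\min}(I-p(u)S)\ge c\qquad\text{for all }|u|\le1,\ |1-u|\ge\eta .$$

**Proof.** For $j\in[0,1]$, the number $\omega=(1-j)/(1-uj)$ satisfies
$$\bar\omega(1-\omega)=\frac{j(1-j)\,\varepsilon}{|1-uj|^2}\in\mathcal C .$$
Lemma D.3 gives $1/p(u)\notin\mathcal F$ for $u\ne0$, and $p(0)=0$. By Theorem 4, if the $J_i$ are free positive contractions, then $1-p(u)S$ is bounded below uniformly over their laws.

On the stated compact set, $I-p(u)S$ is uniformly Lipschitz in $u$ and in the $J_i$, in operator norm. The lower bound for free operators is therefore uniform in $u$. By a finite net, it suffices to transfer it to matrices, up to an arbitrarily small loss, for one $u$ and an arbitrary sequence of blocks.

Round the eigenvalues of each $J_i$ to multiples of $1/L$, at a cost of $O(1/L)$. List its $L+1$ eigenspaces with one of largest dimension last. By passing to subsequences, we may assume the order is independent of $d$. Then $J_i$ is a fixed linear combination of $I$ and nested Haar-distributed projections of rank at most $dL/(L+1)$.

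Realize these projections using the spans of the first columns of independent $d\times d$ Gaussian matrices $G_i$. By (F1), with probability tending to one, each equals $\chi(G_i\Delta G_i^\top)$. Here $\Delta$ is a coordinate projection, and $\chi$ is a fixed continuous function that vanishes at $0$ and equals $1$ beyond a small constant.

Take the $G_i$ to be the rescaled $(0,i)$ blocks of one GOE matrix of size $(T+1)d$. Pad $(I-pS)^*(I-pS)$ by the identity outside block $0$. This matrix is uniformly approximable by self-adjoint polynomials in the GOE matrix and coordinate projections. So (F3) bounds its least eigenvalue below by that of the semicircular model, up to an arbitrarily small loss.

In that model the $J_i$ are free positive contractions in the corner given by block $0$. Indeed, for fixed $d$, the model is the limit in distribution of the same construction with all dimensions multiplied by $k\to\infty$, and (F2) applies to that construction. The lower bound for free operators now applies. ∎

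**The error matrix.** Subtracting a KKT point from Scheme 1 gives $(x^+,y^+)=M(x,y)$, where
$$
x_i^+=-A_i^\top\Big(y+\sum_{j<i}A_jx_j^++\sum_{j>i}A_jx_j\Big),\qquad y^+=y+\gamma Ax^+ . \tag{2}
$$

**Lemma B.2.** On the event of Lemma B.1, $\|(I-uM)^{-1}\|\le C(T,\gamma,\eta)$ for the same values of $u$.

**Proof.** Given a complex vector $w$, put $(x,y)=Mw$ and $e=w-uMw$. Write $O(e)$ for vectors of norm at most $C\|e\|$. Define
$$r_i=uy+\sum_{j\le i}A_jx_j+u\sum_{j>i}A_jx_j,\qquad\text{so that}\qquad r_i-r_{i-1}=\varepsilon A_ix_i. \tag{3}$$
Since $w=u(x,y)+e$, equation (2) gives
$$x_i=-A_i^\top(r_{i-1}-uA_ix_i)+O(e),\qquad \varepsilon y=\gamma Ax+O(e). \tag{4}$$
The first relation yields $(I-uJ_i)A_ix_i=-J_ir_{i-1}+O(e)$, and hence $r_i=P_ir_{i-1}+O(e)$. The second yields
$$\varepsilon r_0=u(\gamma+\varepsilon)Ax+O(e),\qquad \varepsilon r_T=(\gamma u+\varepsilon)Ax+O(e).$$
Thus $r_0=p\,r_T+O(e)$, and so $(I-pS)r_0=O(e)$. Lemma B.1 gives $r_0=O(e)$. In turn, all the $r_i$, $A_ix_i$, $x_i$ and $y$ are $O(e)$. Hence $w=O(e)$. ∎

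**Proof of Theorem 3.** We bound $F(\zeta)=(\zeta-M)^{-1}(I-M)$, first near $\zeta=1$.

Let $B$ be the strictly block lower triangular part of $A^\top A$, so that $I+B+B^\top=Q+A^\top A$. By (2), $M=I-N^{-1}K$, where
$$
N=\begin{pmatrix}I+B&0\\-A&I/\gamma\end{pmatrix},\qquad 
K=\begin{pmatrix}Q+A^\top A&A^\top\\-A&0\end{pmatrix}=\begin{pmatrix}I&A^\top\\0&-I\end{pmatrix}K_0 .
$$
The norms of $N$ and $K$ are bounded in terms of $T$ and $\gamma$. The nonzero singular values of $K$ are at least $c_0/(1+\sqrt T)$.

Since $K+K^\top\succeq0$, we have $\ker K=\ker K^\top$. Every $w=(x,y)$ in this kernel satisfies $(Q+A^\top A)x=0$ and $Ax=0$. Therefore
$$w^\top Nw=\tfrac12\|x\|^2+\|y\|^2/\gamma\ge\tfrac12\|w\|^2 .$$
In the decomposition $\ker K\oplus(\ker K)^\perp$, it follows that $K=\operatorname{diag}(0,K_{22})$, and that $N_{11}$ and $K_{22}$ have bounded inverses. With $t=\zeta-1$,
$$
F(\zeta)=(tN+K)^{-1}K=\begin{pmatrix}N_{11}&N_{12}\\tN_{21}&K_{22}+tN_{22}\end{pmatrix}^{-1}\begin{pmatrix}0&0\\0&K_{22}\end{pmatrix}.
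$$
So $F$ is analytic and uniformly bounded on a disc $|\zeta-1|\le2t_0$, where $t_0=t_0(T,c_0,\gamma)>0$.

Lemma B.2 with $\eta=t_0/(1+t_0)$ bounds $(\zeta-M)^{-1}$ on $\{|\zeta|\ge1,\ |\zeta-1|\ge t_0\}$. A Neumann series extends this bound to a fixed neighborhood of that set. Hence $F$ is analytic and uniformly bounded on $|\zeta|\ge\varrho$ for some $\varrho<1$. Cauchy's formula gives
$$\|M^k(I-M)\|=\Big\|\frac1{2\pi\mathrm i}\oint_{|\zeta|=\varrho}\zeta^kF(\zeta)\,d\zeta\Big\|\le C\varrho^k .$$
For any $w^\star\in\mathcal W$, we have $w^k-w^{k+1}=M^k(I-M)(w^0-w^\star)$. Summing these increments proves linear convergence. The limit satisfies $K(w^\infty-w^\star)=0$, so it lies in $\mathcal W$. ∎

## Appendix C. Proving the Spectral Bound (Theorem 4)

**Recall Theorem 4.** If the $P_i$ are free and normal with spectra in $\Lambda$, and $q\notin\mathcal F$, then $q-S$ is invertible, uniformly over the laws of the $P_i$.

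It suffices to bound $q-S$ below, because $Z^*Z$ and $ZZ^*$ have the same spectrum under a faithful trace.

We record some geometry. The set $\Lambda$ equals $\{0\}\cup\{(1+c)^{-1}:c\in\mathcal C\}$, so it is compact and lies in the closed unit disc. It is convex: if $\omega$ is random in $\Lambda$ with mean $\mu$, then
$$\bar\mu(1-\mu)=\mathbb E[\bar\omega(1-\omega)]+\mathbb E|\omega-\mu|^2\in\mathcal C .$$
Moreover, $\Lambda\setminus\{0\}\subset e^{-\mathcal C}$, since
$$\log(1+c)=\int_0^1\frac{c+t|c|^2}{|1+tc|^2}\,dt\in\mathcal C .$$
Thus $\mathcal F$ is compact, contains $[0,1]$, and is stable under multiplication by $\Lambda\supset[0,1]$.

### C.1 Two scalars per block

Let $U=\mathbb C\setminus(1+\mathcal C)$. For a nonzero normal $P$ with spectrum in $\Lambda$, and $z\in U$, define
$$
R=(1-zP)^{-1},\quad b(z)=\frac{\tau(PR)}{\tau(R)},\quad s=zb,\quad m=\frac{(P-b)R}{b},\quad v=\tau(m^*m),\quad\delta=\frac v{1+v}.
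$$
At $z=0$ we have $b=\tau(P)$ and $|b|^2(1+v)=\tau(P^*P)$.

**Lemma C.1.** The function $b$ is analytic and nonzero on $U$, and $s\ne1$. Moreover, $\tau(m)=0$, $b'=b^2\tau(m^2)$, and
$$1+sm=(1-s)R,\qquad P(1+sm)=b(1+m),\qquad \frac{1-\delta+\delta s}{b}\in1+\mathcal C. \tag{5}$$

**Proof.** The sets $1-z\Lambda$ and $1+\mathcal C-z$ are closed, convex, and miss $0$. Each therefore lies in an open half-plane bounded by a line through $0$, and so does its set of reciprocals. These two sets of reciprocals contain, respectively, the spectrum of $R$ and the nonzero spectrum of $PR$. Hence $\tau(R)\ne0$ and $\tau(PR)\ne0$.

From $R=1+zPR$ we get $1-s=1/\tau(R)\neq0$. The identity $\tau(m)=0$ and the first two identities in (5) follow by substitution. Since $R'=PR^2$,
$$b'=\frac{\tau((P-b)PR^2)}{\tau(R)}=b^2\tau(m(1+m))=b^2\tau(m^2).$$
Finally, the definition of $\Lambda$ gives
$$\mathcal C\ni\tau\big(|1+sm|^2P^*(1-P)\big)=\bar b(1+sv)-|b|^2(1+v).$$
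Dividing by $|b|^2(1+v)$ proves the last claim. ∎

Thus $b=(1-\delta+\delta s)\kappa$ for some $\kappa\in\Lambda$. For $\delta_1,\dots,\delta_T\in[0,1]$, define
$$
\Phi(s)=\prod_i(1-\delta_i+\delta_is),\qquad \Theta=\sum_i\theta_i,\qquad\theta_i=\frac{\log(1-\delta_i+\delta_i|s|^2)}{\log|s|^2}. \tag{6}
$$
By continuity, set $\theta_i=\delta_i$ if $|s|=1$, and $\theta_i=0$ if $s=0$ and $\delta_i<1$. For $s\ne0$, the number $\theta_i$ increases from $0$ to $1$ with $\delta_i$.

### C.2 A variance criterion

Assume for now that every $P_i$ is nonzero. Call $z\in U^T$ a *certificate* for $p\in\mathbb C$ if
$$z_i=p\prod_{j\ne i}b_j(z_j)\quad\text{for all }i,\qquad\text{and}\qquad\Theta<1. \tag{7}$$
The equations make $s=z_ib_i=p\prod_jb_j$ common to all blocks.

Let $\Gamma$ be the $T\times T$ matrix with zero diagonal, entries $1$ below it, and entries $s$ above it. Put $\mathbf m=\operatorname{diag}(m_i)$, $V_{ij}=|\Gamma_{ij}|^2v_j$ and $V'_{ij}=|\Gamma_{ji}|^2v_j$. The matrices $V$ and $V'$ have the same spectral radius.

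**Lemma C.2.** If $p$ has a certificate, then this spectral radius is less than $1$, and $1-pS$ is bounded below. The bound is locally uniform in $s$, the $v_i$, and an upper bound on the $\|m_i\|$.

**Proof.** *Step 1: the spectral radius.* Suppose it is at least $1$. Scale the $v_i$ down until it equals $1$, which keeps $\Theta<1$. Take a nonzero vector $\chi\ge0$ with $V\chi=\chi$, and set
$$\nu_i=\sum_{j\le i}v_j\chi_j+|s|^2\sum_{j>i}v_j\chi_j .$$
Then $\nu_i=(1+v_i)\chi_i$ and $\nu_{i-1}=(1+|s|^2v_i)\chi_i$. Also $\nu_0=|s|^2\nu_T$ and $\nu_T>0$. Hence $\Phi(|s|^2)=|s|^2$, which excludes $s=0$ and gives $\Theta=1$ if $|s|\ne1$. If $|s|=1$, the $\nu_i$ are equal and $\nu_T=\nu_T\sum_j\delta_j$. Again $\Theta=1$, a contradiction.

*Step 2: $I-\Gamma\mathbf m$ is invertible.* Represent the $P_i$ on the free product of their $L^2$ spaces, with vacuum vector $\Omega$. Let $F_i$ project onto words whose first letter comes from block $i$, and let $E_i=1-F_i$. The $F_i$ are mutually orthogonal, and $E_if(P_i)E_i=\tau(f(P_i))E_i$ for continuous $f$.

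Since $\tau(m_i)=0$, we can write $\mathbf m=\mathbf a+\mathbf d+\mathbf c$, with diagonal entries
$$a_i=E_im_iF_i,\qquad d_i=F_im_iF_i,\qquad c_i=F_im_iE_i .$$
The zero diagonal of $\Gamma$ implies $\mathbf a\Gamma\mathbf d=\mathbf a\Gamma\mathbf c=\mathbf d\Gamma\mathbf c=\mathbf d\Gamma\mathbf d=0$. Therefore
$$I-\Gamma\mathbf m=(I-\Gamma\mathbf a)(I-\Gamma\mathbf d)(I-\Gamma\mathbf c). \tag{8}$$
The middle factor has inverse $I+\Gamma\mathbf d$. The $c_j$ have orthogonal ranges and $c_j^*c_j=v_jE_j$, so
$$\|(\Gamma\mathbf c\,\xi)_i\|^2=\sum_jV_{ij}\|E_j\xi_j\|^2. \tag{9}$$
By Step 1, the powers of $\Gamma\mathbf c$ decay geometrically, at a locally uniform rate. The same argument with $V'$ applies to $\Gamma^*\mathbf a^*$, and hence to $\Gamma\mathbf a$. All three factors in (8) are invertible.

*Step 3: back to the product.* Given a vector $r_0$, let $r_i=P_ir_{i-1}/b_i$ and $\xi_i=(1+sm_i)^{-1}r_{i-1}$. Put $e=(1-pS)r_0=r_0-sr_T$. By (5), $r_i-r_{i-1}=(1-s)m_i\xi_i$. Summing gives
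$$r_{i-1}=\sum_{j<i}m_j\xi_j+s\sum_{j\ge i}m_j\xi_j+\frac e{1-s}.$$
Thus every component of $(I-\Gamma\mathbf m)\xi$ equals $e/(1-s)$. Step 2 bounds $\xi$, and hence $r_0=(1+sm_1)\xi_1$, by a multiple of $\|e\|$. ∎

### C.3 Existence of a certificate

**Proof of Theorem 4.** Fix $q\notin\mathcal F$. Then $q/t\notin\mathcal F$ for $0<t\le1$. Consider the set of $t\in[0,1]$ for which $p=t/q$ has a certificate. It contains $0$, by taking $z=0$. We show that it is open and closed.

*It is open.* By Lemma C.1, the Jacobian in $z$ of the right side of (7) has zero diagonal and off-diagonal entries $s(b_j/b_i)\tau(m_j^2)$. After a diagonal similarity, their moduli are at most $|s|v_j=(V_{ij}V'_{ij})^{1/2}$. By Cauchy–Schwarz, the entries of the $k$th power are at most $((V^k)_{ij}(V'^k)_{ij})^{1/2}$, which tends to $0$. So $1$ is not an eigenvalue, and the implicit function theorem applies.

*It is closed.* Take certificates along a sequence $p_n\to p\ne0$ on the path. The distance from $1/p_n$ to $\mathcal F$ is bounded below. Suppressing $n$ on the right, Lemma C.1 gives
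$$\frac1{p_n}=\frac{\Phi(s)}s\prod_i\kappa_i,\qquad\kappa_i\in\Lambda. \tag{10}$$

First, $s$ is bounded. To see this, write $\Phi(s)=\sum_k\pi_ks^k$, where $\pi$ is a probability vector. If $|s|>1$, then $\Theta<1$ means $\sum_k\pi_k|s|^{2k}<|s|^2$. Hence $|\Phi(s)/s-\pi_1|\le2/|s|$. An unbounded $s$ would make (10) approach $\mathcal F$.

Since $|b_j|\le\max(1,|s|)$, the $z_i$ are bounded by (7). Pass to a convergent subsequence.

Next, the limits lie in $U$. Suppose instead that $z_1$ approaches $1+\mathcal C$. Increase $\delta_1$ to the value $\delta'\le1$ at which $\Theta=1$. The quantity $(1-\delta'+\delta's)/b_1$ is affine in $\delta'$. It lies in $1+\mathcal C$ at $\delta'=\delta_1$ and equals $z_1$ at $\delta'=1$. By convexity, its distance to $1+\mathcal C$ tends to zero. Its reciprocal $\kappa'$ therefore approaches $\Lambda$.

Equation (10) still holds with $(\delta',\kappa')$ in place of $(\delta_1,\kappa_1)$. Now $\Theta=1$, so $\Phi(s)/s\in\mathcal T$ by Lemma D.1. Again $1/p_n$ approaches $\mathcal F$, a contradiction.

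The limit therefore solves the equations in (7), with $s\ne0$ and $\Theta\le1$. Lemma D.1 and (10) exclude $\Theta=1$. So the set is closed, $1/q$ has a certificate, and Lemma C.2 applies.

*Uniformity over the laws.* Tuples of laws on $\Lambda$ form a weakly compact set, so local uniformity suffices. Consider first a tuple in which no law is the point mass at $0$. The quantities $b_i(z)$, $b_i'(z)$ and $v_i(z)$ are jointly continuous in $z\in U$ and the law, and $\|m_i\|$ is locally bounded. The nonsingular Jacobian makes the certificate persist for nearby laws. Lemma C.2 then gives a locally uniform bound.

Now suppose that some law tends to the point mass at $0$. Because $q\neq0$, a cyclic shift of the factors changes the resolvent bound by a controlled amount, so we may take this to be the law of $P_1$. Up to an error tending to $0$ in norm, $P_1=\Pi P_1\Pi$ for a spectral projection $\Pi$ with $\tau(\Pi)\to0$.

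Put $S'=P_T\cdots P_2$ and $\mu=\tau(S')=\prod_{i\ge2}\tau(P_i)$. Freeness gives $F_1S'F_1=\mu F_1$, while $\|E_1\Pi\|^2=\tau(\Pi)\to0$. Hence $\|\Pi(S'-\mu)\Pi\|\to0$. The normal operator $\mu P_1$ has spectrum in $\mathcal F$, so $q-\Pi S'\Pi P_1$ eventually has a uniformly bounded inverse. The identity
$$(q-Z_1Z_2)^{-1}=q^{-1}\big(1+Z_1(q-Z_2Z_1)^{-1}Z_2\big),$$
with $Z_1=S'\Pi P_1$ and $Z_2=\Pi$, then bounds $(q-S)^{-1}$. The same identity justifies the cyclic shift. This argument includes the case $P_1=0$. ∎

## Appendix D. Auxiliary Lemmas

**Lemma D.1.** If $s\ne0$ and $\Theta=1$, then $\Phi(s)/s\in\mathcal T$.

**Proof.** Write $s=e^{\ell+\mathrm i\varphi}$. We hold the $\theta_i$ fixed and use that $\mathcal T$ is closed and symmetric under conjugation. We may thus assume $\ell\ne0$ and $0<\varphi<\pi$. Solving (6) for $\delta_i$ gives $1-\delta_i+\delta_is=e^{\ell\theta_i}f(\theta_i)$, where
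$$f(\theta)=\frac{\sinh(\ell(1-\theta))+e^{\mathrm i\varphi}\sinh(\ell\theta)}{\sinh\ell}.$$
Thus $q:=\Phi(s)/s=e^{-\mathrm i\varphi}\prod_if(\theta_i)$.

*Properties of $f$.* We have $f''=\ell^2f$ and $f(1-\theta)=e^{\mathrm i\varphi}\overline{f(\theta)}$. Write $f=\rho e^{\mathrm i\alpha}$ with $\alpha(0)=0$, so that $\alpha(\frac12)=\varphi/2$. The Wronskian $\rho^2\alpha'$ is a positive constant. Also $\rho^2$ is convex and symmetric about $\frac12$. Hence $\alpha$ is increasing and convex on $[0,\frac12]$.

On that interval, superadditivity of $\sinh$ on $[0,\infty)$ gives
$$\rho\cos(\varphi/2-\alpha)\le\cos(\varphi/2)\le\cos(\varphi/2-\alpha)\cos\alpha ,$$
so $\rho\le\cos\alpha$. Finally, $\ell^2f^2-f'^2$ is constant. Evaluating it at $0$ yields
$$(\log f)''=\frac{k\,e^{\mathrm i\varphi}}{f^2},\qquad k=\frac{2\ell^2(\cosh\ell-\cos\varphi)}{\sinh^2\ell}>0. \tag{11}$$

*Reduction.* Let $\theta_1$ be the largest $\theta_i$. If $\theta_1=1$, then $q=1$. Otherwise put
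$$\theta_*=\min(\tfrac12,1-\theta_1),\qquad\alpha_*=\alpha(\theta_*)\in(0,\pi/2),\qquad t=\tan\alpha_* .$$
If $\theta_1>\frac12$, replace $\theta_1$ by $\theta_*$, using $e^{-\mathrm i\varphi}f(\theta_1)=e^{-2\mathrm i\alpha_*}f(\theta_*)$. In either case,
$$q=e^{-2\mathrm i\alpha_*}\prod_if(\theta_i),\qquad\theta_i\le\theta_*,\qquad\sum_i\theta_i=2\theta_* .$$
Thus $q=e^{-X-\mathrm iY}$, with $X=-\sum_i\log\rho(\theta_i)$ and $Y=2\alpha_*-\sum_i\alpha(\theta_i)$. Convexity of $\alpha$ gives $0\le Y\le\pi$.

*One factor.* Let $\Xi=\alpha-t\log\rho=\operatorname{Im}[(1-\mathrm it)\log f]$. We claim that
$$\Xi(\theta)\ge t\theta/\theta_*\qquad\text{on }[0,\theta_*]. \tag{12}$$
This follows from three observations.

- We have $\Xi(0)=0$ and $\Xi'(0)=t\ell\coth(\ell\theta_*)\ge t/\theta_*$. To compute the derivative, substitute $f(\theta_*)=\cosh(\ell\theta_*)+f'(0)\sinh(\ell\theta_*)/\ell$ into $\operatorname{Im}[(1-\mathrm it)f(\theta_*)]=0$.
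- Since $\rho\le\cos\alpha$, we have $\Xi(\theta_*)\ge\arctan t+\frac t2\log(1+t^2)\ge t$. The middle expression vanishes at $t=0$ and has derivative $1+\frac12\log(1+t^2)$.
- By (11), $\Xi''$ has the sign of $\sin(\varphi-\alpha_*-2\alpha)$. This angle starts in $(0,\pi)$, decreases, and stays above $-\pi$. So $\Xi$ is first convex and then possibly concave.

The first observation proves (12) on the convex part. On the concave part, (12) holds at both endpoints and hence throughout.

*Summation.* Adding (12) over $i$ gives $tX-Y+2\alpha_*\ge2t$. That is,
$$X\ge2+(Y-2\alpha_*)/t .$$
The right side is the tangent to the cycloid at $\vartheta=2\alpha_*$. By concavity it is at least $\operatorname{cyc}(Y)$. ∎

**Lemma D.2.** If $q\in\mathcal T\setminus\{1\}$ and $Z=\frac{1+q}{1-q}$, then $\operatorname{Re}Z\ge(\tanh1)\big(1+(\operatorname{Im}Z)^2\big)$.

**Proof.** The case $q=0$ is clear. Otherwise $q=e^{-X-\mathrm iY}$ with $X>0$, and
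$$Z=\frac{\sinh X-\mathrm i\sin Y}{\cosh X-\cos Y}.$$
Put $g=\tanh1$, $\xi=X/2$, $t=\tanh\xi$ and $n=\sin^2(Y/2)$. By the half-angle formulas, the claim is
$$t^3(1-gt)\ge n(1-t^2)(g+gt^2-t).$$
Since $(1-t^2)(g+gt^2-t)=t^3(1-gt)+g-t$, this is equivalent to
$$t^3\ge n\big[t^3+\tanh(1-\xi)\big]. \tag{13}$$
For $\xi\ge1$, inequality (13) follows from $0\le n\le1$.

Suppose $\xi<1$. We may take $Y=2a-\sin2a$ with $a\in[0,\pi/2]$, so that $\xi\ge\sin^2a$. The function $\arcsin(\sin^3a)-a+\sin a\cos a$ vanishes at both endpoints. Its derivative is
$$\sin^2a\,\Big(\frac3{\sqrt{1+\sin^2a+\sin^4a}}-2\Big),$$
which is first positive and then negative. The function is therefore nonnegative, and $n\le\sin^6a\le\xi^3$.

Since $\tanh(1-\xi)\le1-\xi$, it remains to show $(\xi/t)^3\le1+\xi+\xi^2$. This follows from $\xi\coth\xi\le1+\xi^2/3$ and $\xi<1$. ∎

**Lemma D.3.** Let $0<\gamma<2\tanh1$, $0<|u|\le1$, $u\ne1$ and $\varepsilon=1-u$. Then $1/p(u)\notin\mathcal F$.

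**Proof.** Let $\mathcal D=\{0\}\cup\{e^{X+\mathrm iY}:X<\operatorname{cyc}(Y)\}$. Its nonzero elements are the numbers whose reciprocals lie outside $\mathcal T$. It is star-shaped and contains the open unit disc. It therefore suffices to prove
$$\phi_c(u):=p(u)e^{-c(1-u)}\in\mathcal D\qquad\text{for all }c\ge0 .$$

First take $u=e^{\mathrm i\psi}$. By symmetry we may assume $0<\psi\le\pi$. Then
$$p-1=\frac{2-2\cos\psi}{\bar u+\gamma-1},\qquad Z:=\frac{p+1}{p-1}=\frac{\gamma-\mathrm i\sin\psi}{1-\cos\psi}.$$
Hence $\operatorname{Re}Z=\frac\gamma2\big(1+(\operatorname{Im}Z)^2\big)$, and Lemma D.2 gives $p\in\mathcal D$. This settles $\psi=\pi$.

For $\psi<\pi$, write $p=e^{X+\mathrm iY}$. The first formula shows that $0<Y<\pi$ and $X\le|p-1|\le2\tan(\psi/2)$. As $c$ grows, $\log\phi_c$ moves along a ray with increasing imaginary part and decreasing real part. When the imaginary part reaches $2\pi$, the real part is
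$$X-(2\pi-Y)\tan(\psi/2)<0=\operatorname{cyc}(2\pi).$$
By concavity, the ray stays strictly below the cycloid up to that point. Afterwards $|\phi_c|<1$.

We have shown that $\phi_c$, which is analytic on the closed disc, maps the unit circle into $\mathcal D\cup\{1\}$. The complement of $\overline{\mathcal D}$ is connected and unbounded. By the argument principle, $\phi_c$ maps the open disc into $\overline{\mathcal D}$. By the open mapping theorem, it maps it into $\mathcal D$. ∎

## Appendix E. Proofs for Section 3.1 (Gaussian Constraints)

### E.1 Proof of Corollary 6

Rotating the Gaussian blocks independently preserves their joint law. Theorem 3 is uniform over blocks, so it applies after conditioning on the unrotated ones. It remains to bound the gap.

By (F1), with probability tending to one, the spectra of the $D_i$ lie in a fixed compact subset of $(0,\infty)$. We may therefore bound the gap before normalization.

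Split $x=(x_0,x_+)$ and $A=[A_0,A_+]$ according to whether $\lambda_i=0$ or $\lambda_i>0$. Then
$$\ker K_0=\{x_+=0,\ A_0x_0=0,\ A^\top y=0\}.$$
Let $w=(x,y)$ be a unit vector orthogonal to this kernel, with $\eta=\|K_0w\|\le1$. Since $x^\top Qx=\langle(x,-y),K_0w\rangle\le\eta$, we have $x_+=O(\sqrt\eta)$. Consequently $A_0x_0$ and $A^\top y$ are $O(\sqrt\eta)$.

By (F1) and the two dimension conditions, the nonzero singular values of $A_0$ and $A$ are bounded below. Hence $w=O(\sqrt\eta)$, which bounds $\eta$ below. ∎

### E.2 Proof of Theorem 7

*Parameters.* Take $s<-1$ close to $-1$, and define
$$\delta=\frac{|s|^{2/T}-1}{s^2-1}<\frac1T,\qquad b=1-\delta+\delta s>0,\qquad p_*=\frac{s}{b^T}.$$
As $s\to-1$, we have $p_*\to-(1-2/T)^{-T}$. The condition $\gamma>\gamma_T$ says that this limit exceeds $p(-1)=-\frac{2+\gamma}{2-\gamma}$. Since $p(0)=0$, we can fix $s$ and $u\in(-1,0)$ with $p(u)=p_*$.

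After normalization, $A_i^\top A_i=I$ and $P_i=I-J_i$. By (F2), the $P_i$ converge to free projections of trace $1-\delta$.

*The free operator $1-p_*S$ is not bounded below.* Let $m_i$ equal $-1$ on the kernel of $P_i$ and $v=\delta/(1-\delta)$ on its range. Then $\tau(m_i)=0$ and $\tau(m_i^2)=v$. Also $1+sm_i$ is invertible, and $P_i(1+sm_i)=b(1+m_i)$.

Summing geometric series shows that $V\chi=\chi$ for $\chi_i=|s|^{-2i/T}$. Hence the entries of $V^k\mathbf 1$ stay between two positive constants.

Let $\xi^{(k)}=(\Gamma\mathbf c)^k(\Omega,\dots,\Omega)$, in the notation of Lemma C.2. These vectors are orthogonal, because $\xi^{(k)}$ consists of words of length $k$. Its $i$th component lies in the range of $E_i$, so (9) gives $\|\xi^{(k)}_i\|^2=(V^k\mathbf 1)_i$.

Put $\xi=\sum_{k\le n}\xi^{(k)}$. As $n\to\infty$, we have $\|\xi\|\to\infty$, while $(I-\Gamma\mathbf c)\xi$ stays bounded. By (8), so does $(I-\Gamma\mathbf m)\xi$.

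Set $r_i=\sum_{j\le i}m_j\xi_j+s\sum_{j>i}m_j\xi_j$. Then
$$r_{i-1}=(1+sm_i)\xi_i+O(1),\qquad r_i=(1+m_i)\xi_i+O(1),\qquad r_0=sr_T .$$
Thus $r_i=P_ir_{i-1}/b+O(1)$. It follows that $(1-p_*S)r_0=O(1)$ and $\|\xi\|\le C\|r_0\|+O(1)$, which proves the claim.

*An approximate eigenvector of ADMM.* The trace is faithful, so the limiting singular value law of $I-p_*S$ has $0$ in its support. Hence there are real unit vectors $r_0\in\mathbb R^d$ with $(I-p_*S)r_0\to0$ in probability. Define
$$r_i=P_ir_{i-1},\qquad x_i=-A_i^\top r_{i-1}/\varepsilon,\qquad y=\gamma Ax/\varepsilon .$$
Then $\varepsilon A_ix_i=r_i-r_{i-1}$, and
$$\varepsilon Ax=r_T-r_0=\Big(\frac1{p_*}-1\Big)r_0+o(1)=\frac{\varepsilon^2}{u(\gamma+\varepsilon)}\,r_0+o(1).$$
So these $r_i$ agree with those in (3) up to $o(1)$, and the norm of $w^0=(x,y)$ is bounded below. The equations (4) hold up to $o(1)$, which means $M(uw^0)=w^0+o(1)$. Since $\|M\|$ is bounded, $w^k=u^{-k}w^0+o(1)$ for each fixed $k$.

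Finally, $T\delta<1$, so $A$ has full column rank and $\mathcal W=\{0\}\times\ker A^\top$. The vector $w^0$ is orthogonal to $\mathcal W$. The theorem follows with $\varrho=1/|u|>1$. ∎
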